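# A Short Proof of the Prob-GParareal Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the Wasserstein error bound of Gattiglio, Grigoryeva and Tamborrino for Prob-GParareal, a probabilistic parallel-in-time solver based on Gaussian processes (GPs). The original argument splits the error into four terms and imports three theorems on kernel interpolation. Ours uses two terms and imports none of these theorems. A single function, the kernel residual, controls both the bias and the noise of a step. After multiplication by a cutoff, it has a zero near every point of space, and a brief Fourier estimate then bounds the posterior variance for Sobolev and smooth kernels at once. This estimate holds at every fill distance, as the unbounded support of the iterates requires. The proof also yields a sharper error bound, whose amplification factors stay bounded as the time grid is refined.

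## 1. Introduction

Parallel-in-time methods accelerate the solution of differential equations by treating several time intervals concurrently. Parareal (Lions et al., 2001) does so by correcting a cheap sequential solver with an accurate one that runs in parallel. GParareal (Pentland et al., 2023) learns the correction with a GP and applies its posterior mean. Prob-GParareal (Gattiglio et al., 2026) samples the correction from the posterior, and so returns a distribution over solutions.

The main guarantee for Prob-GParareal is Theorem 13 of Gattiglio et al. (2026). It bounds the squared Wasserstein-2 distance to the true solution by expected powers of the local fill distance of the training data. The only proof we know of is the original one. It rests on the pointwise error bound for kernel interpolation (Wendland, 2004, Theorem 11.4) and on two estimates of the posterior variance (Wu and Schaback, 1993, Theorem 5.14; Kanagawa et al., 2018, Theorem 5.4). Most of the difficulty lies in the variance estimates, which are classically obtained by constructing stable local weights that reproduce polynomials.

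**Contribution.** We prove the theorem, including the variance estimates, from the reproducing property and basic Fourier analysis. The argument has the following features.

- *Two error terms.* We compare each step with the exact flow. One application of Cauchy–Schwarz bounds the resulting defect.
- *One variance estimate.* A cutoff reduces both the Sobolev case and the smooth case to a short lemma on $\mathbb R^d$. No polynomial reproduction, selection of nodes or cone condition is involved.
- *No threshold.* The quoted variance estimates require a small fill distance, whereas Gaussian iterates can land arbitrarily far from the data. Our estimate holds everywhere.
- *A sharper bound.* Errors are amplified only by the Lipschitz constant of the exact flow.

The individual ideas have precedents. Comparison with the exact flow is classical, and was used for probabilistic integrators by Conrad et al. (2017) and Lie et al. (2019). The kernel residual is the standard tool behind the power function (Wendland, 2004, Chapter 11). Inequalities like our Lemma 9, for functions with many zeros, are found in Madych and Potter (1985) and Narcowich et al. (2005). We prove it by combining band-limited mollification, as used for example by Hangelbroek et al. (2012), with the familiar Bernstein-inequality argument for a non-sharp form of Beurling's sampling theorem (see Olevskii and Ulanovskii, 2012, for the sharp form). What we add is the short route through these ideas, in particular the cutoff reduction that handles both kernel classes and all fill distances together.

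Section 2 recalls the algorithm, Section 3 states the results, and Section 4 concludes. Proofs are in Appendix A. Appendix B contains two examples concerning the hypotheses.

## 2. Background: Prob-GParareal

Consider an autonomous initial value problem in $\mathbb R^d$, with solution $u$, on the grid $t_i=t_0+i\Delta t$, $i=0,\dots,N$. Let $\mathscr F$ and $\mathscr G$ be the fine and coarse solvers over one interval, and let $f_c=\mathscr F-\mathscr G$ be the correction function.

At iteration $k$, the values of $f_c$ are known on a nonempty set $\mathcal D_k=\{x_1,\dots,x_n\}\subset\mathbb R^d$. Each coordinate $f_c^{(s)}$ is modeled by a centered GP with kernel $K$ and nugget $\lambda_s\ge0$. Its posterior mean and variance at $x$ are

$$
\mu^{(s)}(x)=\sum_{j}w_jf_c^{(s)}(x_j),\qquad \sigma^{(s)}(x)^2=K(x,x)-\sum_jw_jK(x_j,x),\tag{1}
$$

where the weights, which depend on $x$ and $s$, solve

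$$
\sum_m K(x_j,x_m)w_m+\lambda_sw_j=K(x_j,x),\qquad j=1,\dots,n.\tag{2}
$$

Write $\Sigma(x)=\operatorname{diag}(\sigma^{(1)}(x)^2,\dots,\sigma^{(d)}(x)^2)$. The Prob-GParareal solution is the Markov chain

$$
U_{i,k}=\mathscr G(U_{i-1,k})+Z_{i,k},\qquad Z_{i,k}\mid (U_{i-1,k}=x)\sim\mathcal N_d(\mu(x),\Sigma(x)).\tag{3}
$$

As in the original analysis, all laws and expectations are conditional on $\mathcal D_k$.

## 3. Theoretical analysis

After fixing notation and hypotheses, we state the error bound (Theorem 4). We then record the accompanying variance and mean bounds (Corollary 8).

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm of a function, and $B_\rho(x)$ for the ball of radius $\rho$ about $x$. With $\hat g(\xi)=\int g(y)e^{-2\pi\mathrm i\,y\cdot\xi}\,dy$, the Sobolev space $W_2^q=W_2^q(\mathbb R^d)$ has norm

$$
\|g\|_{W_2^q}=\big\|(1+\|\xi\|)^q\,\hat g\big\|_{L^2}.
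$$

For integer $q$, this is equivalent to the sum of the $L^2$ norms of the derivatives of order at most $q$. For $q>d/2$, Cauchy–Schwarz gives $\hat g\in L^1$, and we identify $g$ with its bounded continuous version. Young's convolution inequality and $1+\|\xi\|\le(1+\|\zeta\|)(1+\|\xi-\zeta\|)$ give

$$
\|\varphi g\|_{W_2^q}\le\big\|(1+\|\xi\|)^q\,\hat\varphi\big\|_{L^1}\,\|g\|_{W_2^q},\qquad\varphi\in C_c^\infty(\mathbb R^d).\tag{4}
$$

### 3.2 Kernels and induced RKHS

The symmetric positive semi-definite kernel $K$ induces a reproducing kernel Hilbert space (RKHS) $\mathcal H_K$, in which $f(x)=\langle f,K(x,\cdot)\rangle_{\mathcal H_K}$. For a multi-index $\nu$, we write $D^{\nu,\nu}K$ for the derivative of order $\nu$ in each argument. For a normed function space $\mathcal H$, we put $\|f_c\|_{\infty,\mathcal H}=\max_s\|f_c^{(s)}\|_{\mathcal H}$.

### 3.3 Preparatory assumptions

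**Assumption 1 (Solvers).** The fine solver is the exact flow, so $u(t_i)=\mathscr F(u(t_{i-1}))$. The maps $\mathscr G$ and $f_c$ are Lipschitz, with constants $L_{\mathscr G}$ and $L_c$.

The original theorem imposes an order condition on $\mathscr G$, which gives $f_c$ bounded first derivatives. Its hypotheses therefore imply Assumption 1. We denote by $L\le L_{\mathscr G}+L_c$ the least Lipschitz constant of $\mathscr F$.

**Definition 2 (Local fill distance).** Fix $\rho>0$. For a finite nonempty $\mathcal D\subset\mathbb R^d$, let

$$
h_{\rho,\mathcal D}(x)=\sup_{y\in B_\rho(x)}\ \min_{z\in\mathcal D}\|y-z\|\in(0,\infty).
$$

The next assumption is used only in case (i) below, as in the original theorem.

**Assumption 3 (Posterior variance decay).** There are $\beta,h_0,C_\beta>0$ such that, for every dataset $\mathcal D$ and coordinate $s$, one has $\sigma^{(s)}(x)^2\le C_\beta h_{\rho,\mathcal D}(x)^\beta$ whenever $h_{\rho,\mathcal D}(x)\le h_0$.

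### 3.4 Prob-GParareal error bounds

**Theorem 4 (Prob-GParareal error bound).** *Let Assumption 1 hold, let $f_c^{(s)}\in\mathcal H_K$ for all $s$, and let $U_{0,k}$ have mean $u(t_0)$ and covariance $\Sigma_{0,k}$. Suppose that one of the following cases applies.*

**(i) Differentiability:** *$K\in C_b^{2p+1}$ for some $p\ge1$, or merely $K$ is bounded, and Assumption 3 holds. Set $\gamma=\beta$ and $\mathcal H=\mathcal H_K$.*

**(ii) Sobolev norm-equivalence:** *The nuggets vanish, and $\mathcal H_K$ is norm-equivalent to $W_2^q$ with $q>d/2$. Set $\gamma=2q-d$ and $\mathcal H=W_2^q$.*

**(iii) Smoothness:** *The nuggets vanish, and $K$ is infinitely smooth with each $D^{\nu,\nu}K(x,x)$ bounded in $x$. Set $\gamma=\alpha$, for any $\alpha>0$, and $\mathcal H=\mathcal H_K$.*

*Then there is a constant $C$, depending only on $K,d,\rho,\gamma$ and, in case (i), on $C_\beta,h_0$, with the following property. Put*

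$$
a=4(L_{\mathscr G}^2+L_c^2),\qquad b_{l,k}=4d\,C\,\big(1+\|f_c\|_{\infty,\mathcal H}^2\big)\,\mathbb E\big[h_{\rho,\mathcal D_k}(U_{l,k})^\gamma\big].
$$

*For all $i=1,\dots,N$ and $k\in\mathbb N$,*

$$
W_2(\delta_{u(t_i)},P_{U_{i,k}})^2=\mathbb E\|u(t_i)-U_{i,k}\|^2\le a^i\operatorname{tr}(\Sigma_{0,k})+\sum_{j=1}^ia^{i-j}b_{j-1,k}.\tag{5}
$$

*Moreover,*

$$
W_2(\delta_{u(t_i)},P_{U_{i,k}})\le L^i\sqrt{\operatorname{tr}(\Sigma_{0,k})}+\frac12\sum_{j=1}^iL^{i-j}\sqrt{b_{j-1,k}}.\tag{6}
$$

Statement (5) is Theorem 13 of Gattiglio et al. (2026), and (6) sharpens it. The proof occupies Appendices A.1 and A.2.

**Remark 5 (The constant).** The original theorem takes its constant from statements which assert that some constant exists, valid below a fill-distance threshold. Our $C$ is such a constant, and it remains valid above the threshold. If the fill distances at the iterates stay below the threshold almost surely, as the original proof tacitly requires, then Steps 1 and 3 of our proof work with any such constant. In case (ii), both proofs absorb the norm-equivalence factor into $C$. Without the restriction on the iterates, not every such constant works (Appendix B).

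**Remark 6 (The kernel hypotheses).** Cases (ii) and (iii) spell out the setting of the results quoted in the original proof. Those results concern interpolation without a nugget. The kernels of Wu and Schaback (1993) are translation invariant, so that $D^{\nu,\nu}K(x,x)$ is constant. Without some uniformity in $x$, (5) is false (Appendix B). For an arbitrary smooth kernel, our variance estimate still holds uniformly on compact sets, since its proof uses derivatives only on $B_\rho(x)$. Positive nuggets are treated in Remark 10.

**Remark 7 (Growth in time).** If the vector field is $\Lambda$-Lipschitz, Grönwall's lemma gives $L\le e^{\Lambda\Delta t}$. Every power of $L$ in (6) is then at most $e^{\Lambda(t_N-t_0)}$, whatever the value of $N$. By contrast, $a^i\ge2^iL^{2i}$.

The same estimates give the other two theorems of Gattiglio et al. (2026). Fix $k$ and write $h=h_{\rho,\mathcal D_k}$, $\Phi=\|f_c\|_{\infty,\mathcal H}$, $m_i=\mathbb EU_{i,k}$ and $v_i=\max_s\operatorname{Var}U_{i,k}^{(s)}$. With $T=\mathscr G+\mu$, the GParareal solution is given by $y_0=u(t_0)$ and $y_{i+1}=T(y_i)$.

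**Corollary 8 (Variance and mean bounds).** *In the setting of Theorem 4,*

$$
v_{i+1}\le2d(L_{\mathscr G}^2+3L_c^2)\,v_i+C(1+3\Phi^2)\,\mathbb E[h(U_{i,k})^\gamma].
$$

*If each $T^{(s)}$ is also $C^2$, with Hessian of spectral norm at most $M$, then*

$$
\|m_{i+1}-y_{i+1}\|\le(L_{\mathscr G}+L_c)\|m_i-y_i\|+\tfrac12Md^{3/2}v_i+\sqrt{Cd}\,\Phi\,\big(h(m_i)^{\gamma/2}+h(y_i)^{\gamma/2}\big).
$$

Iterating these inequalities gives Theorems 19 and 21 of that paper, the former with smaller coefficients. See Appendix A.3 for the proof.

## 4. Discussion

Prob-GParareal can be analyzed as the exact flow plus a defect, whose size is governed by one function that vanishes on the data. Because this function can be multiplied by a cutoff, the local fill distance can be treated as a global one, and no further geometric information about the data is needed. Like the original theorem, our result bounds the error in terms of the fill distance. It does not show that the fill distance decreases with $k$.

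## Appendix A. Proof of theoretical results

Fix an even smooth function $\chi:\mathbb R^d\to[0,1]$ with $\chi(y)=1$ for $\|y\|\le1$ and $\chi(y)=0$ for $\|y\|\ge2$.

### A.1 Functions with many zeros

**Lemma 9.** *Let $q>d/2$, $h>0$ and $g\in W_2^q$. If every point of $\mathbb R^d$ is within distance $h$ of a zero of $g$, then*

$$
\|g\|_\infty\le c\,h^{q-d/2}\|g\|_{W_2^q},
$$

*where $c$ depends only on $q$ and $d$.*

*Proof.* Let $\psi$ be the real Schwartz function with $\hat\psi=\chi$. For $R>0$, put $g_R=g*R^d\psi(R\,\cdot)$, so that $\hat g_R(\xi)=\chi(\xi/R)\hat g(\xi)$. Differentiating the convolution gives

$$
\|\nabla g_R\|_\infty\le c_1R\,\|g\|_\infty,\qquad c_1=\|\nabla\psi\|_{L^1}.
$$

Fourier inversion and Cauchy–Schwarz give

$$
\|g-g_R\|_\infty\le\int_{\|\xi\|>R}|\hat g|\le c_2R^{d/2-q}\|g\|_{W_2^q},\qquad c_2^2=\int_{\|\xi\|>1}\|\xi\|^{-2q}\,d\xi.
$$

Take $R=1/(2c_1h)$. Whenever $\|y-z\|\le h$,

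$$
|g(y)-g(z)|\le h\|\nabla g_R\|_\infty+2\|g-g_R\|_\infty\le\tfrac12\|g\|_\infty+2c_2(2c_1h)^{q-d/2}\|g\|_{W_2^q}.\tag{7}
$$

For each $y$, choose $z$ with $g(z)=0$. Take the supremum over $y$ and subtract the finite quantity $\frac12\|g\|_\infty$. $\blacksquare$

### A.2 Proof of Theorem 4

We drop the index $k$ and write $h=h_{\rho,\mathcal D_k}$. In Steps 1 and 2, we fix a point $x$ and a coordinate $s$, and put $\sigma=\sigma^{(s)}(x)$.

**Step 1: The residual.** Let $r=K(x,\cdot)-\sum_jw_jK(x_j,\cdot)$. By (1), (2) and the reproducing property,

$$
r(x)=\sigma^2,\qquad r(x_j)=\lambda_sw_j,\qquad\|r\|_{\mathcal H_K}^2=r(x)-\sum_jw_jr(x_j)=\sigma^2-\lambda_s\|w\|^2.\tag{8}
$$

In particular $\|r\|_{\mathcal H_K}\le\sigma$, so

$$
|f_c^{(s)}(x)-\mu^{(s)}(x)|=|\langle f_c^{(s)},r\rangle_{\mathcal H_K}|\le\|f_c\|_{\infty,\mathcal H_K}\,\sigma.\tag{9}
$$

**Step 2: The posterior variance.** We show that, for some $C_0$ independent of $x$, $s$ and the dataset,

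$$
\sigma^2\le C_0\,h(x)^\gamma.\tag{10}
$$

In case (i), the posterior variance is at most the prior variance $K(x,x)$. Hence $C_0=\max\{C_\beta,\ h_0^{-\beta}\|K\|_\infty\}$ works on both sides of the threshold $h_0$.

In cases (ii) and (iii), put $q=(\gamma+d)/2$, which agrees with the given $q$ in case (ii), and define

$$
g(y)=\chi\big(2(y-x)/\rho\big)\,r(y).
$$

This function vanishes outside $B_\rho(x)$, and by (8) it vanishes on $\mathcal D_k$. Thus *every* point of $\mathbb R^d$ is within distance $h(x)$ of a zero of $g$. Moreover, $\|g\|_{W_2^q}\le A\sigma$ for a constant $A=A(K,d,\rho,q)$:

- In case (ii), this follows from (4) and norm-equivalence. Translating the cutoff does not change the modulus of its Fourier transform.
- In case (iii), $|D^\nu r(y)|\le\|r\|_{\mathcal H_K}\,(D^{\nu,\nu}K(y,y))^{1/2}$. To see this, apply Cauchy–Schwarz to the difference quotients of $r(y)=\langle r,K(y,\cdot)\rangle_{\mathcal H_K}$ and pass to the limit. By Leibniz's rule, the derivatives of $g$ of order at most $\lceil q\rceil$ are then bounded by a constant times $\sigma$, and they are supported in a ball of radius $\rho$.

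Lemma 9 now gives

$$
\sigma^2=g(x)\le cA\,h(x)^{\gamma/2}\,\sigma,
$$

which implies (10) with $C_0=(cA)^2$.

**Step 3: The recursion.** Choose $\kappa\ge1$ with $\|\cdot\|_{\mathcal H_K}\le\kappa\|\cdot\|_{\mathcal H}$, taking $\kappa=1$ in cases (i) and (iii). Set $C=\kappa^2C_0$. By (3),

$$
U_i=\mathscr F(U_{i-1})+\eta_i,\qquad\eta_i=Z_i-f_c(U_{i-1}).
$$

By (9) and (10),

$$
\mathbb E\big[\|\eta_i\|^2\mid U_{i-1}=x\big]=\operatorname{tr}\Sigma(x)+\|\mu(x)-f_c(x)\|^2\le d\,C\,\big(1+\|f_c\|_{\infty,\mathcal H}^2\big)\,h(x)^\gamma,
$$

so $\mathbb E\|\eta_i\|^2\le b_{i-1}/4$.

Let $e_i=(\mathbb E\|U_i-u(t_i)\|^2)^{1/2}$. This equals $W_2(\delta_{u(t_i)},P_{U_i})$, because there is only one coupling with a Dirac measure. Since $u(t_i)=\mathscr F(u(t_{i-1}))$, the triangle inequality in $L^2$ gives

$$
e_i\le Le_{i-1}+\tfrac12\sqrt{b_{i-1}},
$$

and hence

$$
e_i^2\le2L^2e_{i-1}^2+\tfrac12b_{i-1}\le a\,e_{i-1}^2+b_{i-1}.
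$$

Iterating these two inequalities from $e_0^2=\operatorname{tr}(\Sigma_{0,k})$ proves (6) and (5), respectively. $\blacksquare$

**Remark 10 (Positive nuggets).** The same proof covers nuggets $\lambda_s\le\lambda$ in cases (ii) and (iii), in the spirit of Wendland and Rieger (2005). By (8), $\lambda_s\|w\|^2\le\sigma^2$, so $|g|\le\sqrt\lambda\,\sigma$ on $\mathcal D_k$. Using this in (7) in place of $g(z)=0$ gives $\sigma\le2\sqrt\lambda+cA\,h(x)^{\gamma/2}$. Theorem 4 then holds with a larger $C$ and with $h^\gamma$ replaced by $\lambda+h^\gamma$.

### A.3 Proof of Corollary 8

Since $T-\mathscr F=\mu-f_c$, inequalities (9) and (10) give

$$
|T^{(s)}(x)-\mathscr F^{(s)}(x)|^2\le C\Phi^2h(x)^\gamma.\tag{11}
$$

A variance is at most the mean squared distance to any constant. Using the constant $\mathscr F^{(s)}(m_i)$, then $(z+z')^2\le\frac32z^2+3z'^2$ and (11), we obtain

$$
\begin{aligned}
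\operatorname{Var}U_{i+1}^{(s)}&\le\mathbb E\big[\sigma^{(s)}(U_i)^2\big]+\mathbb E\big|T^{(s)}(U_i)-\mathscr F^{(s)}(m_i)\big|^2\\
&\le C(1+3\Phi^2)\,\mathbb E[h(U_i)^\gamma]+\tfrac32L^2d\,v_i.
\end{aligned}
$$

The first claim follows because $L^2\le\frac43(L_{\mathscr G}^2+3L_c^2)$ by Cauchy–Schwarz.

For the second claim we follow the original argument. Taylor's theorem at $m_i$ gives $|\mathbb ET^{(s)}(U_i)-T^{(s)}(m_i)|\le\frac12Md\,v_i$, so $\|m_{i+1}-T(m_i)\|\le\frac12Md^{3/2}v_i$. Applying (11) at $m_i$ and at $y_i$ gives

$$
\|T(m_i)-y_{i+1}\|\le L\|m_i-y_i\|+\sqrt{Cd}\,\Phi\,\big(h(m_i)^{\gamma/2}+h(y_i)^{\gamma/2}\big).
$$

Adding the two bounds finishes the proof. $\blacksquare$

## Appendix B. Additional details on the hypotheses

The following examples justify Remarks 5 and 6, and are not used in the proofs. In both, $d=1$, the vector field and nugget vanish, $\mathscr F=\mathscr G=\mathrm{id}$, $u\equiv0$ and $\mathcal D_k=\{0\}$. We may take $L_{\mathscr G}=L_c=1$. If $U_0$ is centered with unit variance, then (5) at $i=1$ reads

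$$
1+\mathbb E[\sigma(U_0)^2]\le8+4C\,\mathbb E\big[(|U_0|+\rho)^\gamma\big].\tag{12}
$$

*A constant valid only below the threshold need not work.* Let $K(x,y)=100e^{-(x-y)^2}$, and let $U_0=\pm1$ with equal probability. The left side of (12) is $1+100(1-e^{-2})>87$. By (10) with exponent $2$, Assumption 3 holds with $\beta=1$ and $C_\beta=C_0h_0$, for every $h_0>0$. With $C=C_\beta$, the right side of (12) tends to $8$ as $h_0\to0$.

*Smoothness without uniformity is insufficient.* Let $K(x,y)=e^{xy}$ and $U_0\sim\mathcal N(0,1)$. Then $\sigma(x)^2=e^{x^2}-1$, so the left side of (12) is infinite. The right side is finite for every $C$ and $\gamma$.
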